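# SPRUCE: Minimax-Optimal Online Decision-Making with Sparse Additive Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive models let a contextual bandit use many covariates without a parametric form for the rewards. For $s$-sparse rewards with Sobolev components of smoothness $m$ and margin exponent $\alpha$, Wang, Zhang, and Zhang (2025) state upper and lower regret bounds that differ by a power of the horizon $T$. We determine the minimax regret jointly in $T$, $s$, and the dimension $d$, up to powers of $\log T$. For fixed $s$ and $d$ polynomial in $T$, it is $T^{1-(1+\alpha)\max\{2m/(4m+2+\alpha),\,(2m-1)/(4m)\}}$. For $\alpha>0$, this lies strictly between the two earlier exponents. Our algorithm, SPRUCE, attains the rate by solving polynomially many convex programs. The result requires a compatibility condition on the region where each arm is nearly optimal. We show that without such a condition both our bound and the earlier one can fail.

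## 1. Introduction

A service that tailors its actions to individual users often records far more attributes than it needs, and the relevant ones rarely act linearly. Sparse additive contextual bandits address both facts. The reward of each arm is a sum of a few unknown univariate functions.

Wang, Zhang, and Zhang (2025), henceforth WZZ, proposed the SPARKLE algorithm for this problem. Their main theorem states the regret bound
$$\tilde O\Big(s^{1+\frac{6m+1}{2m(2m-1)}}\,T^{1-\frac{(2m-1)(1+\alpha)}{4m+2}}\log d\Big).$$
They also give the lower bound $T^{1-m(1+\alpha)/(2m+1)}$ for $\alpha m\le1$, and they leave the gap open.

Their analysis controls the estimation error in the supremum norm, which is wasteful in two ways. First, the errors of different components tend to cancel. Second, a Sobolev function can have narrow spikes that determine the supremum norm but affect few users. An optimal policy accepts mistakes on such spikes. In a bandit, however, a mistake removes the data needed to correct it, so these mistakes must be kept from spreading.

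### 1.1. Main Contributions

**1.1.1. Algorithm Design.** SPRUCE (SParse Regression with Univariate Corrections and Elimination) keeps the sequential screening of WZZ. It uses a new estimator, which adds thresholded univariate corrections to a least squares fit, and a new epoch schedule. It also fixes the covariates on which the policy may depend for the duration of a phase. Screening may discard the best arm on a small union of coordinate slabs.

**1.1.2. Theoretical Guarantees.** Let $\beta=m-1/2$ and $\lambda_n=\sqrt{\log(ed)/n}$. Define
$$\rho_n=\sqrt s\big(n^{-\frac m{2m+1}}+\lambda_n\big),\qquad \omega_n=(sn^{-2m})^{\frac1{4m+2+\alpha}}\wedge n^{-\frac{\beta}{2m}},\qquad \omega_n'=(s\lambda_n^2)^{\frac1{2+\alpha}}\wedge\lambda_n^{\frac\beta m},$$
$$\delta_n=\rho_n+\omega_n+\omega_n'\,\mathbb 1\{\alpha\beta<1\}.\tag{1}$$
Theorems 2 and 3 show that the minimax regret is $T\delta_T^{1+\alpha}$, up to powers of $\log T$. The three terms have separate sources:

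- $\rho_T$ is the $L_2$ estimation rate.
- $\omega_T$ comes from spikes in known covariates.
- $\omega_T'$ comes from spikes in covariates that cannot be identified. It disappears when $\alpha\beta\ge1$, because distinct reward functions then cannot tie with positive probability.

For fixed $s$ and $d$ polynomial in $T$, the rates have the form $T^{1-(1+\alpha)\vartheta}$.

| | $\vartheta$ | $m=\frac52,\ \alpha=\frac14$ | $m=\frac52,\ \alpha=1$ |
|---|---|---|---|
| WZZ upper bound | $\frac{2m-1}{4m+2}$ | $T^{0.583}$ | $T^{1/3}$ |
| **Minimax rate** | $\frac{2m}{4m+2+\alpha}\vee\frac{2m-1}{4m}$ | $T^{0.490}$ | $T^{1/5}$ |
| WZZ lower bound ($\alpha m\le1$) | $\frac{2m}{4m+2}$ | $T^{0.479}$ | not covered |

Our rate grows at most like $(s\log d)^{(1+\alpha)/2}$ in the other two parameters.

**1.1.3. Scope.** We take the covariate support to be the unit cube. We replace the compatibility and decision-region conditions of WZZ (their Assumptions 4–7) by our Assumption 4, which does not follow from them. It imposes compatibility on the nearly optimal regions. The proof of WZZ also uses compatibility on the sampled regions, although they assume it only on the full support. Appendix A shows that, as a result, their bound cannot hold uniformly under their stated assumptions when $m>5/2$ and $\alpha=1$.

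### 1.2. Related Literature

For Hölder rewards in fixed dimension, minimax rates are due to Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu et al. (2022). The last two papers also eliminate arms in stages. Bastani and Bayati (2020) treat sparse linear rewards under compatibility on the optimal regions, a parametric counterpart of our Assumption 4. More recently, Ma and Cai (2025) found minimax rates for single-index Hölder rewards, and Flynn et al. (2025) did so for sparse combinations of infinitely many known features. Neither model contains ours. For bounded rewards, the reduction of Simchi-Levi and Xu (2022) turns an $L_2$ rate $\rho_T$ into regret of order $T\rho_T$. Our contribution therefore lies mainly in the case $\alpha>0$.

Offline, $\rho_n$ is the familiar sparse additive rate (Raskutti et al. 2012, Tan and Zhang 2019). The number $4m+2$ is the critical $L_p$ index for Sobolev regression (Nemirovski 1985, Donoho et al. 1995). Together with the comparison inequalities of Audibert and Tsybakov (2007), it suggests our fixed-$s$ exponent under full feedback. Binev et al. (2014) study classification under related smoothness conditions. We borrow the idea of one smoothing step after a pilot fit from Horowitz and Mammen (2004) and Gregory et al. (2021). Our forward selection argument adapts that of Shalev-Shwartz et al. (2010).

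We write $L=\log T$ and let $U$ be Lebesgue measure on $[0,1]^d$. Integrals and $\|\cdot\|_2$ refer to Lebesgue measure. The constants $c,C>0$ may change between lines. They may depend on the number of arms and on the constants in the assumptions, but not on $(T,s,d)$. Statements other than Theorem 2 are for $T$ above such a constant, so that $L$ exceeds any fixed $C$.

Section 2 sets up the model and the estimator, and Section 3 analyzes the estimator. Section 4 presents SPRUCE, Section 5 gives the regret bounds, and Section 6 concludes. All proofs are in the e-companion.

## 2. Problem Formulation

In period $t\le T$, the decision-maker sees $x_t\in[0,1]^d$, pulls an arm $k_t\in\{1,\dots,K\}$, and receives $y_t=f_{k_t}(x_t)+\xi_t$. With $\Delta_k=\max_lf_l-f_k$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{k_t}(x_t)$.

### 2.1. Sparse Additive Reward Model

A function is *additive* if $u(x)=u_0+\sum_{j=1}^du_j(x_j)$, where $u_j\in L_2[0,1]$ and $\int u_j=0$. For a set $J$ of coordinates, put $u^J=u_0+\sum_{j\in J}u_j$.

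Let $\mathcal F(J)$ be the convex set of additive functions with $u=u^J$, $|u_0|\le s$, and $\|u_j\|_{H^m[0,1]}\le1$ for every $j$. After centering and rescaling, this includes bounded balls of the kernel spaces used by WZZ.

### 2.2. Two-Step Estimation

Fix an arm and $2n$ periods, and let $\iota_t$ indicate that the arm was pulled. The inputs are a coordinate set $J$, an accuracy $\epsilon$, and a bandwidth $h$ that is a power of $1/2$. *Cells* are the intervals of the uniform partition of $[0,1]$ with mesh $h$. The *window* $I^*$ of a cell $I$ consists of $I$ and its two nearest cells on each side, where these exist. All polynomials have degree less than $\lceil m\rceil$.

**Pilot.** Let $\mathcal L(u)=n^{-1}\sum_{t\le n}\iota_t(y_t-u(x_t))^2$. Start from $\hat J=J$. For $\lceil sL^2\rceil$ steps, add to $\hat J$ the coordinate that most reduces $\min_{\mathcal F(\hat J)}\mathcal L$. Let $\hat f$ be the final minimizer. For $n<t\le2n$, let $r_t$ be $\iota_t(y_t-\hat f(x_t))$ clipped to $[-L^2,L^2]$.

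The second step takes one of two forms.

**Correction.** For $j\in J$ and each cell $I$, fit a least squares polynomial to the pairs $(x_{tj},r_t)$ with $t>n$, $\iota_t=1$, and $x_{tj}\in I^*$. Let $\hat e_j$ equal this polynomial on $I$. Return
$$\tilde f=\hat f^J+\sum_{j\in J}\hat e_j\,\mathbb 1\{|\hat e_j|>2L\epsilon\}.$$

**Selection.** Flag $j\notin\hat J$ if some set $\mathcal I$ of cells, of total length $w$, satisfies
$$\sum_{I\in\mathcal I}\Big|\frac1n\sum_{t>n}r_t\mathbb 1\{x_{tj}\in I\}\Big|>L\epsilon w+L^3\lambda_n\sqrt w.\tag{2}$$
Return the union $J'$ of $\hat J$ and the flagged coordinates.

By the representer theorem, each minimization in the pilot is a finite convex program. Condition (2) is checked by sorting.

## 3. Rate Analysis of the Two-Step Estimator

### 3.1. Basic Assumptions

**Assumption 1 (Density).** The covariates are i.i.d. with a density $p$ satisfying $0<p_{\min}\le p\le p_{\max}$ on $[0,1]^d$.

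**Assumption 2 (Noise).** The $\xi_t$ are i.i.d., centered, sub-Gaussian, and independent of the covariates.

**Assumption 3 (Smoothness and Sparsity).** We have $m>3/2$, and $f_k\in\mathcal F(S_k)$ with $|S_k|\le s$ for every $k$.

In this section we study one arm, with reward function $f$ and support $S$. It is pulled independently in each period with probability $\pi(x_t)$, where $\pi$ depends only on $x_J$. For a constant $c_*>0$, we suppose that
$$\int\pi\ge c_*,\quad |J|\le \tfrac12sL^4,\quad n\le T,\quad L^4\rho_n\le\epsilon\le1,\quad \frac{L^6}{n\epsilon^2}\le h\le\frac1L.\tag{3}$$

### 3.2. Compatible Supports

**Definition 1.** A product set $B=\prod_jB_j\subseteq[0,1]^d$ is *$\kappa$-regular* if each $B_j$ is a nonempty finite union of closed intervals of length at least $\kappa$, and $B_j\ne[0,1]$ for at most $1/\kappa$ indices. A set $A\subseteq B$ is *$\kappa$-compatible* with $B$ if $\int_Au^2\ge\kappa\int_Bu^2$ for every additive $u$.

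Write $B^{+\ell}$ for the points of the cube within sup-distance $\ell$ of $B$. A *slab set* is a set $Z=\bigcup_j\{x:x_j\in Z_j\}$ in which each $Z_j$ is a union of cells. Its weight is $\mu(Z)=\sum_j|Z_j|$. For any set $E$, let $\nu(E)=\sup_{j,z}U(E\mid x_j=z)$.

**Lemma 1.**

(a) *Let $u$ be additive and $\theta\le1$. Suppose that $U(E)\le\theta$, and that $U(E\mid x_j=z)\le\theta$ whenever $u_j(z)\neq0$. Then $\int_Eu^2\le3\sqrt\theta\,\|u\|_2^2$.*

(b) *Partition the coordinates into at most three groups. Suppose that for each group, $A\supseteq F\setminus E$, where $F$ depends only on coordinates outside the group, $E$ depends only on coordinates inside it, $U(F)\ge c$, and $\nu(E)\le1/36$. Then $A$ is $\kappa$-compatible with the cube, with $\kappa$ depending only on $c$.*

### 3.3. Convergence Rates

The next three results assume Assumptions 1–3 and (3). The first needs no condition on the shape of the sampled region.

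**Proposition 1 (Pilot).** *With probability at least $1-T^{-4}$, the error $e=f-\hat f$ satisfies $\int e^2\pi\le CL^6\rho_n^2$ and $\|e\|_2\le C$.*

The second shows that missing slabs of data damage only a comparable weight of slabs.

**Theorem 1 (Correction).** *Let $A,B,Z,E$ depend only on $x_J$, and suppose that:*

- *$B$ is $c_*$-regular and $A$ is $c_*$-compatible with $B$;*
- *$Z$ is a slab set with $\mu(Z)\le1/L$, and $\nu(E)\le T^{-5}$;*
- *outside $Z\cup E$, we have $\pi\ge1/K$ on $A$ and $\pi=0$ off $B^{+h/L}$.*

*Then, with probability at least $1-T^{-3}$,*
$$|\tilde f-f^J|\le L^3\epsilon\quad\text{on }B^{+h/L}\setminus(Z'\cup E').$$
*Here $Z'$ and $E'$ depend only on $x_J$, $\nu(E')\le T^{-6}$, and $Z'$ is a slab set with*
$$\mu(Z')\le C\mu(Z)+C|J|h^{2m}\epsilon^{-2}\,\mathbb 1\{h^\beta>\epsilon/\sqrt L\}.$$

Let $\langle y\rangle$ denote the smallest integer power of $2$ that is at least $y$.

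**Proposition 2 (Selection).** *Take $\epsilon=L^4\delta_n$ and $h=\langle\lambda_n^{1/m}\vee(n\delta_n^2)^{-1}\rangle$. With probability at least $1-T^{-3}$, we have $|J'\setminus J|\le2sL^2$ and*
$$\|f-f^{J'}\|_2\le L^4\delta_n.\tag{4}$$
*On the same event, if $\delta_n\ge\omega_n'$, then*
$$\sum_{j\notin J'}\int|f_j|\,\mathbb 1\{|f_j|>L^7\delta_n\}\le\delta_n^{1+\alpha}.\tag{5}$$

## 4. Sparse Regression with Univariate Corrections and Elimination

### 4.1. Algorithm

Set $\epsilon_1=L^{-7\beta^2/(\beta-1)}$ and $\epsilon_{q+1}=\epsilon_q/L$. Let $N_0$ be the least integer with $\rho_{N_0}\le(\epsilon_1/L^5)^2$.

The algorithm runs in phases indexed by $N$. In phase $N$, write $\delta=\delta_N$ and let $Q$ be the largest $q$ with $\epsilon_q\ge L^4\delta$. Set
$$n_1=N_0,\qquad n_q=\big\lceil N(L^4\delta/\epsilon_q)^2\big\rceil\ \ (q\ge2),\qquad h_q=\big\langle(N\delta^2)^{-1}\vee(\epsilon_q/L)^{1/\beta}\big\rangle.$$
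Selection is always tuned as in Proposition 2.

**Algorithm 1 (SPRUCE).** Stop as soon as period $T$ ends.

1. Pull arms uniformly for $2N_0$ periods. Run selection for each arm with $n=N_0$ and the empty input set. Let $J$ be the union of the outputs.
2. For $N=N_0,2N_0,4N_0,\dots$, set $\mathcal K_0(x)=\{1,\dots,K\}$ and do the following.
   - For $q=1,\dots,Q$, pull uniformly from $\mathcal K_{q-1}(x_t)$ for $2n_q$ periods. From these data, compute each arm's corrected estimator $\tilde f_{k,q}$ with inputs $(J,\epsilon_q,h_q)$. Put
$$\mathcal K_q(x)=\Big\{k\in\mathcal K_{q-1}(x):\tilde f_{k,q}(x)\ge\max_{l\in\mathcal K_{q-1}(x)}\tilde f_{l,q}(x)-3L^3\epsilon_q\Big\}.$$
   - Pull uniformly from $\mathcal K_Q(x_t)$ for $4N$ periods. On these data, run selection for each arm with $n=2N$ and input $J$. Replace $J$ by the union of the outputs.

### 4.2. Sample Supports

Screening eventually confines each arm to the region where it is nearly optimal. The next assumption makes that region informative.

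**Assumption 4 (Compatibility on Nearly Optimal Regions).** For some $\kappa>0$ and every arm $k$, there is a $\kappa$-regular set $B_k$ such that

1. $A_k=\{x\in B_k:\Delta_k(x)\le\delta_T\}$ is $\kappa$-compatible with $B_k$;
2. $\Delta_k(x)\ge\kappa\,\mathrm{dist}_\infty(x,B_k)$ for all $x$.

The algorithm does not know $\kappa$ or the sets $B_k$. The second condition is void when $B_k$ is the cube. Otherwise it plays the role of the gradient condition of WZZ. For example, if $f_1-f_2$ is a fixed multiple of $x_1-1/2$, the two half-cubes work.

When no covariate dominates the difference between two arms, it suffices that each arm be optimal with probability bounded below.

**Proposition 3.** *Let Assumption 1 hold, let $K=2$, and put $g=f_1-f_2$. Suppose each arm is optimal with probability at least $p^*$. There are $\gamma,\kappa>0$, depending only on $p^*/p_{\max}$, such that Assumption 4 holds whenever $\max_{j\ge1}\|g_j\|_\infty\le\gamma\|g-g_0\|_2$.*

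## 5. Regret Analysis

### 5.1. Regret Decomposition

Within a phase, put $\Delta_k^J=\max_lf_l^J-f_k^J$ and $\mathsf o=\max_k|f_k-f_k^J|$. Since $|\Delta_k-\Delta_k^J|\le2\mathsf o$,
$$\Delta_k\le\Delta_k\mathbb 1\{\Delta_k\le4\mathsf o\}+\Delta_k\mathbb 1\{\Delta_k\le2\Delta_k^J\}.\tag{6}$$
The first term is the cost of omitted covariates. The second is the cost of screening on the retained ones.

### 5.2. Additional Assumption

**Assumption 5 (Margin).** For some $\alpha\in[0,1]$ and $C_0>0$, we have $\mathbb P(0<|f_k(x_t)-f_l(x_t)|\le\tau)\le C_0\tau^\alpha$ for all $k,l$ and all $\tau>0$.

**Lemma 2.** *Let Assumptions 1, 3, and 5 hold with $\alpha\beta\ge1$. For every $k$ and $l$, either $f_k\equiv f_l$ or $U(f_k=f_l)=0$.*

### 5.3. Reward Function Estimation

Call phase $N$ *well prepared* if $|J|\le sL^4/2$ and every arm satisfies (4), as well as (5) when it applies, with $J'=J$ and $n=N$. The next two results assume Assumptions 1–5 and a well-prepared phase.

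**Proposition 4 (Screening).** *With probability at least $1-KQT^{-3}$, the following holds for $q=0$ and after every completed epoch $q\le Q$. There are slab sets $Z_q$ and sets $E_q$, increasing in $q$, such that*
$$\{k:\Delta_k^J(x)\le L^6\delta\}\subseteq\mathcal K_q(x)\quad\text{for }x\notin Z_q\cup E_q.$$
*For $q\ge1$ and the same $x$, every $k\in\mathcal K_q(x)$ has $\Delta_k^J(x)\le5L^3\epsilon_q$. Moreover,*
$$Z_0=Z_1=\emptyset,\qquad \mu(Z_q)\le L^5\delta^{2+\alpha}\epsilon_q^{-2}\ \ (q\ge2),\qquad \nu(E_q)\le qKT^{-6}.$$
*Uniform sampling from $\mathcal K_q$ gives every arm $\int\pi\ge c$.*

**Proposition 5 (Omitted Covariates).** *For every $k$, $\int\Delta_k\mathbb 1\{\Delta_k\le4\mathsf o\}\le L^C\delta^{1+\alpha}$.*

### 5.4. Regret Upper Bound

Let $M=1\vee\max_{k,l}\|f_k-f_l\|_2$, which is always at most $4s$. Let $n_*=s^{1+1/(2m)}+s\log(ed)$.

**Theorem 2.** *Under Assumptions 1–5, for all $T\ge3$ and $1\le s\le d$, SPRUCE satisfies*
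$$R_T\le C(\log T)^C\big(T\delta_T^{1+\alpha}+Mn_*\big).$$

The second term is the cost of uniform exploration. If $\delta_T\le1$, then $T\ge s^{1+1/(2m)}$ and hence $n_*\le T\rho_T^2\le T\delta_T^{1+\alpha}$. So the second term can be dropped when $M$ is bounded.

**Remark 1.** One may replace $\delta_n$ by $\bar\delta_n=\rho_n+\lambda_n^{\beta/m}$ in the algorithm, Assumption 4, and Theorem 2 (see Section EC.2.9). This version does not use $\alpha$, and it needs the margin condition only for $\tau\ge\bar\delta_T$. It therefore accommodates the tolerance $T^{-(2m-1)/(4m)}$ that WZZ allow in their assumptions. Its exponent $\vartheta=(2m-1)/(4m)$ still exceeds theirs.

### 5.5. Regret Lower Bound

**Theorem 3.** *Fix $m>3/2$, $\alpha\in[0,1]$, and $K\ge2$. Let the covariates be uniform and the noise standard Gaussian. There are constants $\kappa,C_0,C$ with the following property. If $2\lceil m\rceil+8\le s\le d$ and $\delta_T\le1$, then every policy has*
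$$R_T\ge(\log T)^{-C}\,T\delta_T^{1+\alpha}$$
*on some instance that satisfies Assumptions 1–5 with $M=1$.*

Theorems 2 and 3 thus match, even when $s$ and $\log d$ grow as powers of $T$.

For $\alpha\beta<1$, the spike construction in the proof also works with a single covariate. Its reward gaps are then at most $T^{-(2m-1)/(4m)}$, and the arms tie on most of the cube, so it satisfies all the assumptions of WZZ. Hence, for $0<\alpha\le1/m$, no policy attains the rate in their lower bound over their own class.

## 6. Conclusion

Under compatibility on the nearly optimal regions, the minimax regret of sparse additive contextual bandits is $T\delta_T^{1+\alpha}$ up to powers of $\log T$. It is governed by the $L_2$ estimation error and two kinds of spikes.

Three limitations remain. Our powers of $\log T$ are large, and we have not tuned or tested SPRUCE on data. The fully optimal version uses $s$, $m$, and $\alpha$. Finally, Assumption 4 excludes regions whose marginal densities decay to zero, such as the triangles produced by $f_1-f_2\propto x_1+x_2-1$. How the rate depends on such decay is not settled here.

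## Appendix A. Consequence of Dropping Assumption 4

**Theorem 4.** *Let $m>3/2$, $K=d=s=2$, and $\alpha=1$. There are two instances that satisfy Assumptions 1–3 and 5 above, and Assumptions 1–8 of WZZ, with constants independent of $T$, such that every policy has $R_T\ge cT^{1/3}$ on one of them.*

For these parameters, Theorem 2 gives $\tilde O(T^{1/(2m)})$, so Assumption 4 cannot be removed from it. The bound of WZZ is $\tilde O(T^{2/(2m+1)})$, so it cannot hold uniformly over their class when $m>5/2$. The step that fails is the last inequality in the proof of their interpolation lemma, which applies compatibility on a sample support.

---

# Supplemental Material

## EC.1. Overview of Sobolev Space Facts

Let $|u|_I$ be the Sobolev–Slobodeckij seminorm of order $m$ on an interval $I$. Its square is superadditive over disjoint intervals. For fixed $u\in H^m$, it tends to zero uniformly as $|I|\to0$. Also $\|u\|_\infty\le C\|u\|_{H^m}$. We use four further facts.

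- **(F1)** Some polynomial $P$ satisfies $\sup_I|u-P|\le C|I|^\beta|u|_I$. This follows from Dupont and Scott (1980), the Sobolev embedding, and scaling.
- **(F2)** If $F\subseteq I$ and $|F|\ge|I|/5$, then $\sup_IP^2\le C|I|^{-1}\int_FP^2$ for every polynomial $P$. This follows from the Remez inequality (Borwein and Erdélyi 1995, Section 5.1).
- **(F3)** A ball of constant radius in $H^m[0,1]$ has sup-norm metric entropy at most $C\gamma^{-1/m}$ at scale $\gamma$ (Birman and Solomjak 1967).
- **(F4)** Fix $\psi\in H^m(\mathbb R)$ supported in $[0,1]$, and let $h\le1$. A sum of $n$ disjointly supported functions $\pm b\psi((\cdot-z)/h)$ has $H^m$ norm at most $Cb\sqrt n\,h^{-\beta}$. This follows by scaling, because any two points meet at most two of the supports.

## EC.2. Technical Proofs

### EC.2.1. Proof of Lemma 1

(a) Write $u^2=u_0^2+\sum_ju_j^2+X$. The cross terms in $X$ are orthogonal, so $\|X\|_2^2\le2\|u\|_2^4$. By the Cauchy–Schwarz inequality, $\int_Eu^2\le(\theta+\sqrt{2\theta})\|u\|_2^2$.

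(b) Fix a group $\mathcal G$. Fix the other coordinates at a point of $F$ and apply (a) in the coordinates of $\mathcal G$. This gives $\int_Au^2\ge\frac c2\sum_{j\in\mathcal G}\|u_j\|_2^2$. Summing over the groups bounds $\|u-u_0\|_2^2$. Finally, $U(A)\ge c/2$ and $U(A)u_0^2\le2\int_Au^2+2\|u-u_0\|_2^2$. ∎

### EC.2.2. Proof of Proposition 1

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product with weights $\iota_t/n$, $t\le n$. Put
$$s'=sL^4,\qquad \eta=L^2\rho_n\le L^{-2},\qquad H=n\eta^2,\qquad \gamma_l=2^{-l}n^{-m/(2m+1)}.$$
Then $s'(\gamma_0^{-1/m}+\log(ed))\le H\le n$ and $\sqrt{s'}\gamma_0\le\eta$. Every error $e=f-\hat f$ met during forward selection has at most $s'$ components, each of $H^m$ norm at most $2$, and has $|e_0|\le2s$. Steps 1 and 2 hold uniformly over such $e$, with failure probability at most $Ce^{-H}$.

*Step 1: Chaining.* Approximate each component of $e$ in sup-norm nets of centered functions at the scales $\gamma_l$. Let $v$ be the sum over components of the increments from level $l-1$ to level $l$. By (F3), there are at most $\exp(CH2^{l/m})$ possible $v$.

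Under $U$, each $v$ is a sum of at most $s'$ independent centered terms bounded by $3\gamma_l$. Hoeffding's inequality gives $\mathbb E\exp\{v(x_t)^2/(Cs'\gamma_l^2)\}\le2p_{\max}$. Apply a Chernoff bound, then the sub-Gaussian bound conditionally on the design, and take a union bound. For all $l$ and $v$,
$$\|v\|_2+\|v\|_n\le C\eta2^{-l+l/(2m)},\qquad|\langle\xi,v\rangle_n|\le C\eta^22^{-l+l/m}.$$
Both bounds are summable in $l$.

Let $e^\circ$ be the level-zero approximation, with its intercept rounded to a grid of mesh $1/T$. It takes at most $e^{CH}$ values, and
$$\|e-e^\circ\|_2+\|e-e^\circ\|_n\le C\eta.$$
Another union bound gives $|\langle\xi,e^\circ\rangle_n|\le C\eta\|e^\circ\|_n$. Therefore
$$|\langle\xi,e\rangle_n|\le C\eta\|e\|_n+C\eta^2.\tag{EC.1}$$

*Step 2: From empirical to population norms.* Let $\tau$ be a truncation level depending only on $e^\circ$. The multiplicative Chernoff bound gives, for all $e^\circ$,
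$$\|e^\circ\|_n^2\ge\tfrac12\int\big((e^\circ)^2\wedge\tau^2\big)\pi p-C\tau^2\eta^2.$$
There are constants $c_1,C_1$ such that $\|e^\circ\|_2\ge C_1$ implies $U(|e^\circ|\le c_1\|e^\circ\|_2)\le c_*/2$. If the standard deviation of $e^\circ$ is a small fraction of $\|e^\circ\|_2$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen theorem, since the components are bounded.

If $\|e^\circ\|_2\ge C_1$, take $\tau=c_1\|e^\circ\|_2$. This gives $\|e^\circ\|_n\ge c\|e^\circ\|_2$. If $\|e^\circ\|_2<C_1$, take $\tau=CL$. Bernstein's inequality gives $U(|e^\circ|>\tau)\le T^{-10}$, and $\|e^\circ\|_\infty\le CT$. In both cases,
$$\int e^2\pi\le C\|e\|_n^2+CL^2\eta^2,\qquad\|e\|_2\le C(1+\|e\|_n).\tag{EC.2}$$

*Step 3: Forward selection.* Since $\pi$ depends only on $x_J$,
$$\int e^2\pi=\int(e^J)^2\pi+\Big(\int\pi\Big)\sum_{j\notin J}\|e_j\|_2^2.\tag{EC.3}$$
With probability at least $1-T^{-5}$, we also have $\|f_j\|_n^2\le C\|f_j\|_2^2+CL/n$ for all $j\in S$. Combining this with (EC.2) and (EC.3), at every step
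$$\sum_{j\in S\setminus\hat J}\|f_j\|_n^2\le C_2(\|e\|_n^2+L^2\eta^2),\qquad C_2\ge1.$$
Let $D=\mathcal L(\hat f)-\mathcal L(f)$. Optimality over the convex set $\mathcal F(\hat J)$ gives $\langle y-\hat f,f^{\hat J}-\hat f\rangle_n\le0$. Hence
$$D+\|e\|_n^2=2\langle y-\hat f,e\rangle_n\le2\sum_{j\in S\setminus\hat J}\langle y-\hat f,f_j\rangle_n.$$
It follows that
$$\sum_{j\in S\setminus\hat J}\big\{\mathcal L(\hat f)-\mathcal L(\hat f+f_j/C_2)\big\}\ge(D-L^2\eta^2)/C_2.$$
Each step therefore multiplies $(D-L^2\eta^2)_+$ by at most $1-1/(C_2s)$.

We have $D=\|e\|_n^2+2\langle\xi,e\rangle_n$, so initially $D\le CT^2$. After $\lceil sL^2\rceil$ steps, $D\le2L^2\eta^2$. Then (EC.1) gives $\|e\|_n^2\le CL^2\eta^2$, and (EC.2) finishes the proof. ∎

In the next two proofs we condition on the first $n$ periods and work on the event of Proposition 1. In particular, $\int e^2\pi\le\epsilon^2$. Given any one coordinate, $e(x)+\xi$ has a bounded sub-exponential norm, by Bernstein's inequality. Clipping is therefore negligible:
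$$\mathbb E[r_t\mid x_t=x]=\pi(x)e(x)+\zeta(x),\qquad\sup_{j,x_j}\int|\zeta|\,dx_{-j}\le T^{-2}.\tag{EC.4}$$

### EC.2.3. Proof of Theorem 1

*Step 1: Compatibility survives the missing slabs.* Let $G_j=B_j\setminus Z_j$, so that $\sum_j(1-|G_j|)\le C$. Recenter any additive $u$ as $u=\bar u_0+\sum_j\bar u_j$ with $\int_{G_j}\bar u_j=0$.

The additive function $v=\bar u_0+\sum_j\bar u_j\mathbb 1_{G_j}$ equals $u$ on $B\setminus Z$. It satisfies $\int_Av^2\ge c_*\int_Bv^2\ge c_*U(B)\|v\|_2^2$. Its $j$th component vanishes on $Z_j$, so Lemma 1(a) gives $\int_{Z\cup E}v^2\le3\sqrt{2/L}\,\|v\|_2^2$. Consequently,
$$\bar u_0^2+\sum_j\int_{G_j}\bar u_j^2=\|v\|_2^2\le C\int u^2\pi.\tag{EC.5}$$
For $u=e$, the right side is at most $C\epsilon^2$.

*Step 2: Counting bad cells.* Put $Y_j=Z_j\cup(B_j^{+h/L}\setminus B_j)$. Then $\sum_j|Y_j|\le\bar\mu:=\mu(Z)+Ch/L$. Let $Y_{-j}$ be the event that $x_i\in Y_i$ for some $i\ne j$. For $j\in J$, call $(j,I)$ *good* if

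- (a) $I^*\cap Z_j=\emptyset$;
- (b) $h^\beta|e_j|_{I^*}\le\epsilon$;
- (c) $\bar\mu\int_{I^*\cap G_j}\bar e_j^2\le h\epsilon^2$;
- (d) $\int_{\{x_j\in I^*\}\cap Y_{-j}}|e|\pi\le h\epsilon$.

For each $j$, condition (b) fails for at most $Ch^{2\beta}/\epsilon^2$ cells. It fails for none if $h^\beta\le\epsilon/\sqrt L$. Conditions (a) and (c) fail for at most $C\bar\mu/h$ pairs, the latter by (EC.5).

Suppose (d) fails for $w/h$ pairs. Let $\varphi_j\le5$ be the sum of $\mathbb 1_{I^*}$ over the failing cells of coordinate $j$, and put $F=\sum_j\varphi_j(x_j)\mathbb 1_{Y_{-j}}$. Then
$$w\epsilon\le\int|e|\pi F\le\epsilon\|F\|_2.$$
For $i\ne j$, the event $Y_{-i}\cap Y_{-j}$ requires either that $x_l\in Y_l$ for a third coordinate $l$, or that $x_i\in Y_i$ and $x_j\in Y_j$. Expanding $F^2$ and using independence,
$$w^2\le\|F\|_2^2\le25(w\bar\mu+w^2\bar\mu+\bar\mu^2).$$
Since $\bar\mu\le1/50$, this gives $w\le C\bar\mu$.

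Thus at most $C\mu(Z)/h+C/L$ pairs fail (a), (c), or (d). This count is an integer, and $\mu(Z)$ is either zero or at least $h$. The count is therefore at most $C\mu(Z)/h$. The slab set $Z'$ formed by all pairs that are not good has the stated weight.

*Step 3: Accuracy on good cells.* Let $(j,I)$ be good, with $I$ meeting $B_j^{+h/L}$. By regularity and (a), $|I^*\cap G_j|\ge h$. By (b) and (F1), some polynomial $P$ has $\sup_{I^*}|\bar e_j-P|\le C\epsilon$. Then (c) and (F2) give $\sup_{I^*}|\bar e_j|\le C\epsilon/\sqrt{\bar\mu}$. We claim that
$$\int_{\{x_j\in I^*\}}|e-\bar e_j|\,\pi\le Ch\epsilon.\tag{EC.6}$$
Every $x$ with $x_j\in I^*$ and $\pi(x)>0$ falls into one of three cases.

- $x_i\in G_i$ for all $i\ne j$. These points contribute at most $Ch\epsilon$, by Cauchy–Schwarz and (EC.5).
- $x\in E$. These contribute at most $ChT^{-4}$.
- $x\in Y_{-j}$. These contribute at most $h\epsilon+\bar\mu\int_{I^*}|\bar e_j|\le Ch\epsilon$, by (d).

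This proves (EC.6).

Let $\phi(z)$ be the vector of monomials in $(z-\inf I)/h$, set to zero outside $I^*$. On $I$, we have $\hat e_j-P=\phi^\top\hat\Sigma^{-1}\hat b$, where
$$\hat\Sigma=\frac1{nh}\sum_{t>n}\iota_t\phi(x_{tj})\phi(x_{tj})^\top,\qquad\hat b=\frac1{nh}\sum_{t>n}\phi(x_{tj})\{r_t-\iota_tP(x_{tj})\}.$$
Applying (EC.5) to polynomials restricted to $I^*$, and then (F2), shows that $\mathbb E\hat\Sigma$ has least eigenvalue at least $c$. By (EC.4) and (EC.6), $|\mathbb E\hat b|\le C\epsilon$.

By Bernstein's inequality, with probability at least $1-T^{-4}$, all entries for all pairs deviate from their means by at most $CL^{5/2}(nh)^{-1/2}\le C\epsilon/\sqrt L$. Hence $|\hat e_j-\bar e_j|\le C\epsilon\le L\epsilon$ on $I$.

*Step 4: Summing the components.* On the cells of Step 3, put $v_j=\bar e_j-\hat e_j\mathbb 1\{|\hat e_j|>2L\epsilon\}$. Elsewhere, let $v_j$ be $\bar e_j$ clipped to $[-L\epsilon,L\epsilon]$. Then
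$$f^J-\tilde f=\bar e_0+\sum_{j\in J}v_j\quad\text{on }B^{+h/L}\setminus Z'.$$
We have $v_j\ne\bar e_j$ only where $|\bar e_j|>L\epsilon\ge|v_j|$. So, everywhere,
$$|v_j|\le|\bar e_j|\wedge3L\epsilon,\qquad|v_j-\bar e_j|\le2\bar e_j^2/(L\epsilon).$$
Integrate separately over $G_j$ and its complement, using (EC.5) and $\sum_j(1-|G_j|)\le C$. Under $U$, the sum $\bar e_0+\sum_jv_j$ then has absolute mean at most $CL\epsilon$ and variance at most $CL^2\epsilon^2$.

Let $E'$ be the set where this sum exceeds $L^3\epsilon$ in absolute value. Bernstein's inequality, conditionally on any one coordinate, gives $\nu(E')\le2e^{-cL^2}\le T^{-6}$. ∎

### EC.2.4. Proof of Proposition 2

Write $\delta=\delta_n$ and $\lambda=\lambda_n$. Bound (4) follows from Proposition 1 and (EC.3).

For $j\notin\hat J$, we have $e_j=f_j$, and $q_j=\int\pi p\,dx_{-j}$ is at least $c$. Also $\int(e-e_j)^2\pi\le\epsilon^2$, and this integrand does not involve $x_j$. Hence $\int_{\{x_j\in I\}}|e-e_j|\pi\le h\epsilon$.

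Apply Bernstein's inequality to every signed sum over $w/h$ cells, at confidence level $\exp\{-C(\log(ed)+Lw/h)\}$. Use (EC.4), $h\ge\lambda^2$, and $nh\epsilon^2\ge L^6$. With probability at least $1-T^{-4}$, for all $j\notin\hat J$ and all $\mathcal I$, the left side of (2) differs from $\sum_{I\in\mathcal I}|\int_If_jq_j|$ by at most
$$C\epsilon w+CL^2\lambda\sqrt w.$$
In particular, only coordinates in $S$ are flagged. This bounds $|J'\setminus J|$.

Now let $j\in S\setminus J'$ and $\tau\ge L^2\epsilon$. Let $w$ be the total length of the cells on which $\inf|f_j|>\tau$. On each such cell $f_j$ has constant sign. Since $j$ was not flagged,
$$c\tau w\le2L\epsilon w+2L^3\lambda\sqrt w,\qquad\text{so}\qquad w\le CL^6\lambda^2/\tau^2.$$
Consider a run $I'$ of $2\lceil m\rceil$ consecutive cells that contains no such cell and has $h^\beta|f_j|_{I'}\le\tau$. Then $|f_j|\le\tau$ at $\lceil m\rceil$ points of $I'$ spaced at least $h$ apart. By (F1) and Lagrange interpolation, $\sup_{I'}|f_j|\le C\tau$. Since $\lambda^2\le h^{2m}$, we conclude that for $\tau\ge L^7\delta$,
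$$\#\{I:\sup_I|f_j|>\tau\}\le CL^6h^{2\beta}/\tau^2.\tag{EC.7}$$

The inequality $\delta\ge\omega_n$ implies that
$$s(n\delta^2)^{-2m}\le\delta^{2+\alpha}\qquad\text{or}\qquad(n\delta^2)^{-1}\le n^{-1/(2m)}\le\delta^{1/\beta}\wedge\lambda^{1/m}.\tag{EC.8}$$
Suppose also that $\delta\ge\omega_n'$. If $\delta\ge\lambda^{\beta/m}$, then $h\le2\lambda^{1/m}$. The count in (EC.7) is then zero, and (5) holds. Otherwise $s\lambda^2\le\delta^{2+\alpha}$, and (EC.8) gives $sh^{2m}\le C\delta^{2+\alpha}$. Integrating the tail bound (EC.7), the left side of (5) is at most $Csh^{2m}/(L\delta)\le\delta^{1+\alpha}$. ∎

### EC.2.5. Proof of Proposition 3

Let $\tau=\|g-g_0\|_2$. If $\tau=0$, then $g\equiv0$ and the claim is immediate. Otherwise, Chebyshev's inequality gives $|g_0|\le R\tau$ for $R=8\vee\sqrt{p_{\max}/p^*}$.

For small $\gamma$, split the coordinates into two groups whose partial sums $g'$ and $g''$ each have variance at least $\tau^2/3$. Then
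$$\{g\ge0\}\supseteq\{g'\ge2R\tau\}\setminus\{|g''|>R\tau\}.$$
For small $\gamma$, the first set on the right has measure at least $c$, by the Berry–Esseen theorem. The second has $\nu\le(R-1)^{-2}<1/36$. The same holds with the groups exchanged, and for $-g$. Lemma 1(b) gives Assumption 4 with $B_k=[0,1]^d$. ∎

### EC.2.6. Proof of Lemma 2

Suppose $g=f_k-f_l\not\equiv0$ and $U(g=0)>0$. Choose a nonzero component $g_j$. It has at most countably many level sets of positive measure. By Fubini's theorem, there is $y$ such that $F=\{g_j=y\}$ has $0<|F|<1$ and $U(g-g_j=-y)>0$.

Both $F$ and its complement have density points. By continuity, for each small $h$ some interval $I$ of length $h$ has $|I\cap F|=h/2$. Facts (F1) and (F2) give
$$\tau_h:=\sup_I|g_j-y|\le Ch^\beta|g_j|_I=o(h^\beta).$$
Then $\frac h2\,U(g-g_j=-y)\le U(0<|g|\le\tau_h)\le C\tau_h^\alpha=o(h)$, a contradiction. ∎

### EC.2.7. Proof of Proposition 4

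*Parameters.* The sequences $\rho_n$ and $\delta_n$ are nonincreasing, whereas $\sqrt n\rho_n$ and $\sqrt n\delta_n$ are nondecreasing. For $N_0\le N\le T$,
$$\delta_T\le\delta\le3\rho_N^{1/2}\le\epsilon_1/L^4,\qquad(N\delta^2)^{-1}\vee\lambda_N^{1/m}\le\rho_N^{1/m}\le(\epsilon_1/L)^{1/\beta}\le L^{-7}.$$
Thus $1\le Q\le L$, and every bandwidth is at most $1/L$.

For $q\ge2$, we have $n_q\le N$, $\rho_{n_q}\le\delta\sqrt{N/n_q}\le\epsilon_q/L^4$, and $n_qh_q\epsilon_q^2\ge L^8$. For $q=1$, the last two requirements of (3) follow from the choice of $N_0$, which gives $N_0\ge L^{20}\epsilon_1^{-4}$, and from $h_1\ge\epsilon_1/L$. So the conditions on $(n,\epsilon,h)$ in (3) hold in every epoch. They also hold in every selection step. Finally, $\epsilon_q^{1-1/\beta}\le L^{-7}$ gives
$$L^5\epsilon_q\le h_q/L.\tag{EC.9}$$

*Reduction to the coordinates in $J$.* The set $O=\{\mathsf o>L^5\delta\}$ depends only on $x_{J^c}$, and $U(O)\le K/L^2$ by (4). Let $B_k'$ be $B_k$ with its sides outside $J$ replaced by $[0,1]$. Put
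$$A_k'=\{x\in B_k':\Delta_k^J(x)\le L^6\delta\}\supseteq A_k\setminus O.$$
For additive $u=u^J$,
$$\int_{A_k'}u^2\ge\kappa\int_{B_k}u^2-\int_{B_k'\cap O}u^2\ge\{\kappa U(B_k)-K/L^2\}\int_{B_k'}u^2.$$
By (EC.3), applied to the indicators of $A_k'$ and $B_k'$, this extends to every additive $u$. So $A_k'$ is $c$-compatible with $B_k'$, and $U(A_k')\ge c$. Evaluating the second part of Assumption 4 at a point outside $O$ with the same $x_J$ gives
$$\Delta_k^J(x)\ge\kappa\,\mathrm{dist}_\infty(x,B_k')-2L^5\delta.\tag{EC.10}$$

*Induction.* Start with $Z_0=E_0=\emptyset$. In epoch 1, apply Theorem 1 with $A=B=[0,1]^d$.

In epoch $q\ge2$, apply it with $(A_k',B_k',Z_{q-1},E_{q-1})$. The grids are nested, so $Z_{q-1}$ is a slab set on the current grid, and its weight is at most $L^{-3}$. Outside $Z_{q-1}\cup E_{q-1}$, arm $k$ is a candidate throughout $A_k'$. By (EC.9) and (EC.10), it is a candidate there only within distance $L^5\epsilon_q\le h_q/L$ of $B_k'$. The hypotheses of Theorem 1 therefore hold, including $\int\pi\ge c$.

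Form $Z_q$ and $E_q$ by adding the exceptional sets of all arms to $Z_{q-1}$ and $E_{q-1}$. Outside them, the estimate of every candidate has error at most $L^3\epsilon_q$. Hence every arm with $\Delta_k^J\le L^6\delta\le L^3\epsilon_q$ survives, and every survivor has $\Delta_k^J\le5L^3\epsilon_q$.

If the second term determines $h_q$, the indicator in Theorem 1 vanishes. This is the case for $q=1$. Otherwise (EC.8) gives $sh_q^{2m}\le C\delta^{2+\alpha}$. Thus
$$\mu(Z_q)\le C\mu(Z_{q-1})+CL^4\delta^{2+\alpha}\epsilon_q^{-2}\le L^5\delta^{2+\alpha}\epsilon_q^{-2},$$
because $\epsilon_{q-1}=L\epsilon_q$. ∎

### EC.2.8. Proof of Proposition 5

*Case $\delta\ge\omega_N'$.* For each arm $l$, write $f_l-f_l^J=v_l+w_l$, where
$$v_l=\sum_{j\notin J}f_{l,j}\mathbb 1\{|f_{l,j}|\le L^7\delta\}.$$
By (5), $|\int v_l|\le\int|w_l|\le\delta^{1+\alpha}$. By (4) and Bernstein's inequality, $U(|v_l|>L^9\delta)\le T^{-3}$. These exceptional sets contribute at most $CsT^{-3}$ to the integral.

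Outside them, either $\mathsf o\le2L^9\delta$ or $\mathsf o\le2\max_l|w_l|$. The first possibility contributes at most $C(L^9\delta)^{1+\alpha}$, by the margin condition. The second contributes at most $C\delta^{1+\alpha}$.

*Case $\delta<\omega_N'$.* By (1), $\alpha\beta\ge1$. Let $g=f_l-f_k\not\equiv0$. By Lemma 2, $U(|g|\le\tau)\le C\tau^\alpha$ for all $\tau>0$.

Under $U$, $g^J$ and $\mathsf o$ are independent, and $\|\mathsf o\|_2\le CL^4\delta$. For $\tau\ge L^5\delta$ we have $U(2\mathsf o\le\tau)\ge1/2$, so
$$U(|g^J|\le\tau)\le2U(|g|\le2\tau)\le C\tau^\alpha.$$
Since $1+\alpha\le2$,
$$\int|g|\mathbb 1\{|g|\le4\mathsf o\}\le4\int\mathsf o\,\mathbb 1\{|g^J|\le6\mathsf o\}\le C\int(\mathsf o+L^5\delta)^{1+\alpha}\le C(L^5\delta)^{1+\alpha}.$$
Sum over $l$. ∎

### EC.2.9. Proof of Theorem 2

Given any history, one period costs at most $CM$ in expectation. This settles the case of bounded $T$. Since $N_0\le L^Cn_*$, it also settles the case $2N_0\ge T$. In the remaining case $s\le T$, and there are at most $2L$ phases.

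Apply Propositions 2 and 4 alternately. Each selection adds at most $2KsL^2$ coordinates, so $|J|\le sL^4/2$ throughout. With probability at least $1-CL^2T^{-3}$, every phase is well prepared and satisfies Proposition 4. The periods after a first failure contribute at most $CM$ in total.

Consider a phase before any failure. Its first epoch costs at most $CMN_0$, as does the initialization. Take a period that samples from $\mathcal K_q$, where $1\le q\le Q$. We bound the second term of (6) on three sets.

- Outside $Z_q\cup E_q$, it is at most $10L^3\epsilon_q$. By the margin condition, its expectation is at most $C(L^3\epsilon_q)^{1+\alpha}$.
- On $Z_i\setminus(Z_{i-1}\cup E_q)$ with $2\le i\le q$, the pulled arm belongs to $\mathcal K_{i-1}$. The contribution is at most $CL^3\epsilon_{i-1}\mu(Z_i)\le L^C\delta^{1+\alpha}$.
- On $E_q$, the contribution is at most $CsT^{-5}$.

Adding Proposition 5, the period costs at most $L^C\epsilon_q^{1+\alpha}$.

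There are at most $L^CN\delta^2/\epsilon_q^2$ such periods. For $q=Q$ this uses $\epsilon_Q<L^5\delta$. Since $\alpha\le1$ and $\epsilon_q\ge\delta$, together they cost at most $L^CN\delta^{1+\alpha}$. Finally, $\delta\le\delta_T\sqrt{T/N}$ gives $N\delta^{1+\alpha}\le T\delta_T^{1+\alpha}$. Summing over epochs and phases proves the theorem.

For Remark 1, note that $\bar\delta_n$ has the same two monotonicity properties as $\delta_n$. It dominates $\rho_n$, $\omega_n$, and $\omega_n'$, and it is at most $3\rho_n^{1/2}$ when $\rho_n\le1$. All the arguments above therefore apply. Only the first case of Proposition 5 occurs, so the margin condition is used only at levels of at least $\bar\delta_T$. ∎

### EC.2.10. Proof of Theorem 3

We take $f_1=g$ and $f_k=0$ for $k\ge2$, and we reveal the reward of arm 1 in every period. It suffices to treat each term of (1) separately. Since $\delta_T\le1$, we have $s\le T$ and $\lambda_T\le1$.

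**Lemma EC.1.** *Let $\theta$ be uniform on a finite set $\Theta$. Suppose $|v_\theta|\le1$ and $T\|v_\theta\|_2^2\le\frac14\log|\Theta|$ for all $\theta$. Consider a list of at most $\ell$ elements of $\Theta$, computed from $(x_t,v_\theta(x_t)+\xi_t)_{t\le T}$ and independent information. It contains $\theta$ with probability at most $\ell^{1/2}|\Theta|^{-1/4}$.*

*Proof.* The likelihood ratio $\Lambda_\theta$ against pure noise has $\mathbb E_0\Lambda_\theta^2=(\int e^{v_\theta^2})^T\le|\Theta|^{1/2}$. Apply Cauchy–Schwarz to $|\Theta|^{-1}\mathbb E_0\sum_\theta\Lambda_\theta\mathbb 1\{\theta\in\text{list}\}$. ∎

*Step 1: Random bumps.* Fix a nonzero $\psi\in H^m(\mathbb R)$, supported in $[0,1]$ and odd about $1/2$, with $|\psi|\le1$. If $\alpha\beta<1$, we also require
$$\sup_y|\{z\in[0,1]:|\psi(z)-y|\le\tau\}|\le C\tau^\alpha.\tag{EC.11}$$
To achieve this, choose $\gamma\in(\beta,1/\alpha)$. Let $\psi$ be a constant plus a multiple of $|z-z_0|^\gamma$ near each endpoint or extremum $z_0$, and smooth with nonzero slope elsewhere in $[0,1]$.

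Put $k_0=\lceil m\rceil$ and reserve $k_0+4$ coordinates. From the rest, form $s_1=\lfloor s/2\rfloor$ groups of $D=\lfloor d/s\rfloor$ coordinates each. A *bump* is a function $\pm b\psi((x_j-z)/h)$ with a uniform random sign. We use two priors, in each of which the bumps are independent.

- *Known coordinates.* Each group carries disjoint bumps at fixed places in its first coordinate. For one bump, $|\Theta|=2$.
- *Hidden coordinates.* Each group carries at most one bump, in a uniformly random coordinate. For one bump, $|\Theta|=2D$.

We apply Lemma EC.1 to one bump at a time, with the others revealed.

*Step 2: The terms $\omega_T$ and $\omega_T'$ when $\alpha\beta<1$.* Suppose that $a\le\delta_T$, $h_0>0$, and an integer $n_b\ge1$ satisfy
$$h_0\le a^\alpha\le2sn_bh_0,\qquad a^2n_b\le h_0^{2\beta},\qquad Ta^2h_0\le C\log|\Theta|.\tag{EC.12}$$
Let $g$ be a sum of $(s_1n_b)\wedge\lfloor a^\alpha/h_0\rfloor$ bumps, at most $n_b$ per group. Give them width $h=h_0/36$ and height $b=ca$, with $c$ small. Their total width $\mu$ satisfies $ca^\alpha\le\mu\le a^\alpha/36$.

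Fact (F4) gives Assumption 3, and $M=1$. By (EC.11), $U(0<|g|\le\tau)\le C\mu(\tau/b)^\alpha\le C\tau^\alpha$. The event $|g|>\delta_T$ requires $x$ to meet two bumps, so it has $\nu\le1/36$. Lemma 1(b) with a single group gives Assumption 4.

Fix a period. Given the history, let $\varpi(x)\in[-1,1]$ be twice the probability of pulling arm 1, minus one. The regret of the period is $\frac12\int(|g|-\varpi g)$. For a bump $v_\theta$, let $O$ be the set where $x$ meets no other bump. Form the list
$$\Big\{\theta':\int_O\varpi v_{\theta'}\ge\tfrac12\|v_{\theta'}\|_1\Big\}.$$
We have $\int_O|v_\theta|\ge\frac{35}{36}\|v_\theta\|_1$. So if $\theta$ is not listed, the set where $x$ meets this bump alone contributes at least $\|v_\theta\|_1/5$ to the regret. These sets are disjoint for different bumps. Hence, if each $\theta$ is listed with probability at most $2^{-1/4}$, the average regret is at least $cTb\mu\ge cTa^{1+\alpha}$.

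For known coordinates, take $a=\omega_T$, $h_0=1/(Ta^2)$, and $n_b=\lfloor h_0^{2\beta}/a^2\rfloor$. The two upper bounds defining $\omega_T$ give $n_b\ge1$ and $a^\alpha\le2sn_bh_0$. The condition $\alpha\beta<1$ gives $a^{2+\alpha}\ge1/T$, that is, $h_0\le a^\alpha$. So (EC.12) holds. The list has at most one element, and Lemma EC.1 applies.

For hidden coordinates with $d\ge T^6$, take $a=\omega_T'$, $h_0=\lambda_T^2/a^2$, and $n_b=1$. Then (EC.12) holds in the same way, because $|\Theta|\ge d^{5/6}\ge T^5$. Bumps in different coordinates are orthogonal. By Bessel's inequality, the list has at most $4\|v_\theta\|_2^2/\|v_\theta\|_1^2\le C/h\le CT$ elements. Lemma EC.1 bounds the listing probability by $CT^{-3/4}$.

If $d<T^6$, then $\omega_T'\le CL\omega_T$, so the known-coordinate bound suffices. Indeed, $(sT^{-2m})^{1/(4m+2+\alpha)}$ is a weighted geometric mean of $(s/T)^{1/(2+\alpha)}$ and $T^{-\beta/(2m)}$.

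*Step 3: A base function that saturates the margin.* Let $\alpha>0$ and $1/T\le a\le1/L$. Put
$$\ell=a^\alpha\vee(La)^{1/\beta}\le1,\qquad w=a^\alpha/\ell\in[a,1].$$
On the reserved coordinates define
$$\Gamma=\phi(x_1)+W+\sum_{i=2}^4\chi(x_i),\qquad W=\sum_{i=5}^{k_0+4}(x_i-w^{1/k_0})_+^{k_0},$$
$$\phi(z)=a\{(1+z/\ell)^{1/\alpha}-(3/2)^{1/\alpha}\}.$$
Let $C_3$ be a constant with $|\phi|+W\le C_3-3$. Choose a fixed smooth $\chi$ with $|\chi|\le3C_3$ that vanishes on one interval, is at least $2C_3$ on a second, and is at most $-2C_3$ on a third. Require also that $\{\chi<0\}$ be an interval on which $\chi'\le-1$. If $\alpha=0$, take $\ell=w=1$ and $\phi(z)=a(z-1/2)$ instead. The margin condition is then void.

*Smoothness.* Split $\phi-\phi(0)+a$ by a smooth dyadic partition of unity in $y=z+\ell\in[\ell,2]$. The piece at scale $y$ has $H^m$ norm at most $Ca(y/\ell)^{1/\alpha}y^{-\beta}$. If $\alpha\beta<1$, these bounds sum to at most $Ca\ell^{-1/\alpha}\le C$. Otherwise each of the $O(L)$ pieces has norm at most $Ca\ell^{-\beta}\le C/L$. So all components of $\Gamma$ have bounded norm.

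*Mass near zero.* With probability at least $cw$, $W$ and all three $\chi$ terms vanish. On $[0,\ell]$, $\phi$ has slope of order $a/\ell$, and its range contains $[-a/2,a/2]$. Thus
$$\text{the law of }\Gamma\text{ dominates }ca^{\alpha-1}\,dy\text{ on }[-a/2,a/2].\tag{EC.13}$$

Let $V$ be a function of the unreserved coordinates with $\|V\|_2\le a$ and $\nu(\{|V|>1\})\le1/36$. We check Assumptions 4 and 5 for $g=c_0(\Gamma+V)$. The constant $c_0$ is chosen small enough to normalize the components and to make $M=1$.

*Margin.* Let $\tau\le1$. The part of $\{|\Gamma+V|\le\tau\}$ where some $\chi$ term is negative has measure at most $C\tau$. On the rest, $W\le\tau+Ca+|V|$. Since $U(W\le y)\le C(w+y)$, this event has measure at most $C(w+\tau)$, and it does not involve $x_1$.

Next, $\phi(z+y)-\phi(z)\ge a(y/\ell)^{1/\alpha}$. Given the other coordinates, $x_1$ must therefore lie in a set of length at most $C\tau^\alpha/w$. In total,
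$$U(|\Gamma+V|\le\tau)\le C\tau+C(w+\tau)(1\wedge\tau^\alpha/w)\le C\tau^\alpha.$$

*Compatibility.* Arm 1 is optimal wherever $|V|\le1$ and two of the $\chi$ terms are at least $2C_3$. The other arms are optimal wherever $|V|\le1$ and two are at most $-2C_3$. Apply Lemma 1(b) with the groups $\{2\}$, $\{3\}$, and all remaining coordinates. For the last group use $E=\{|V|>1\}$, and for the others use $E=\emptyset$.

*Step 4: The term $\omega_T$ when $\alpha\beta\ge1$.* Take $a=T^{-\beta/(2m)}/L\ge\omega_T/L$ and $V=0$. Then $\ell=(La)^{1/\beta}$ and $Ta^2\ell=L^{-2}$.

Replace $\phi$ by $\phi\pm c_1a\zeta(\cdot/\ell)$, where $\zeta$ is smooth, supported in $[0,1]$, and equal to one on $[1/4,3/4]$. For small $c_1$ the slope remains at least $\phi'/2$. By (F4) and the arguments of Step 3, both instances satisfy the assumptions.

Consider the set where $W$ and the $\chi$ terms vanish and $|\phi|\le c_1a/2$. It has measure at least $cw\ell=ca^\alpha$. On it, the two gap functions have opposite signs and size at least $ca$. List the sign, if any, for which the policy acts correctly with average probability above $1/2$ on this set. Lemma EC.1 with $|\Theta|=2$ gives regret at least $cTa^{1+\alpha}$.

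*Step 5: The term $\rho_T$.* Let $V$ be a sum of bumps from one of the following two choices.

- Known coordinates, with $1/h=\lceil T^{1/(2m+1)}\rceil$ bumps per group and $b=h^m/L^2$.
- Hidden coordinates, with one bump per group, $h=1$, and $b=\lambda_T/L^2$.

Use the choice with the larger $b$, and set $a=\sqrt{Ls}\,b$. Then $cL^{-3/2}\rho_T\le a\le1/L$. The function $V$ is a sum of $s_1$ independent centered terms bounded by $b$. By (F4) and Chebyshev's inequality, it meets the requirements of Step 3. Lemma EC.1 applies to each bump, since $\log(ed)\le CL\log(2D)$.

Fix a period with history $\mathcal D$. Distinct candidates for a bump $v$ are at least $\|v\|_2$ apart. So at most one lies at distance less than $\|v\|_2/2$ from the posterior mean. By Lemma EC.1, the posterior mean has expected squared error at least $c\|v\|_2^2$. Different bumps are orthogonal, and therefore
$$\mathbb E\int\mathrm{Var}(V(x)\mid\mathcal D)\,dx\ge csb^2=ca^2/L.$$
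Let $\bar V$ be $V$ clipped to $[-a/2,a/2]$. Then $\int(V-\bar V)^2\le4a^{-2}\int V^4\le Ca^2/L^2$. So the same variance bound holds for $\bar V$.

At a point where $\Gamma=y$, every action has posterior regret at least $c_0\min_\pm\mathbb E[(y+V)_\pm\mid\mathcal D]$. For $|y|\le a/2$, clipping $V$ does not increase this quantity. Direct integration gives
$$\int_{-a/2}^{a/2}\min_\pm\mathbb E[(y+\bar V)_\pm\mid\mathcal D]\,dy=\tfrac12\mathrm{Var}(\bar V\mid\mathcal D).$$
The functions $\Gamma$ and $V$ use different coordinates. By (EC.13), each period costs at least $ca^{1+\alpha}/L$. ∎

### EC.2.11. Proof of Theorem 4

Take uniform covariates, standard Gaussian noise, and $a=T^{-1/3}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1/2$ on $[3/4,1]$. Let $\zeta$ be smooth with values in $[0,1]$, supported in $(0,1/2)$, and equal to one on $[1/8,3/8]$. For a small constant $c_0$, put
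$$f_2=0,\qquad f_1^\pm(x)=c_0\{\chi(x_1)+a(2\pm\zeta(x_1))-x_2\}.$$
The slope in $x_2$ gives the margin condition with $\alpha=1$. The gradient has norm at least $c_0$, and the second derivatives are bounded. This gives Assumption 6 of WZZ by their Lemma 1. The optimal and nearly optimal regions are connected and have measure at least $c$, which gives their Assumptions 5 and 7. Compatibility of centered components on the full square follows from independence.

Let $R^\pm$ be the regrets on the two instances, and suppose $R^-\le1/a$, since otherwise we are done. Only pulls of arm 1 with $x_1\le1/2$ distinguish the instances. Such a pull costs at least $c_0a$ when $x_2>4a$. Under $f_1^-$, the expected number of these pulls is thus at most $4aT+R^-/(c_0a)$. Each contributes at most $2c_0^2a^2$ to the Kullback–Leibler divergence, so the total divergence is at most $C$.

On the rectangle $[1/8,3/8]\times[3a/2,5a/2]$, the instances have different optimal arms, with gaps at least $c_0a/2$. By the Bretagnolle–Huber inequality, in each period and at each point of this rectangle, the two error probabilities sum to at least $e^{-C}/2$. Hence $R^++R^-\ge cTa^2=cT^{1/3}$. ∎
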